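# How Much Offline Data Do Contextual Goal-Oriented Problems Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of offline Contextual Goal-Oriented (CGO) learning from $N$ unlabeled transitions and $M$ context-goal pairs. The known guarantee, due to Fan et al. (2024), decays as $M^{-1/2}$ and requires the data to cover states, actions and contexts jointly. We introduce Context Relabeling by Disagreement (CORD), which compares two value functions by giving each transition the context in which they differ most. Under the same function-class assumptions, CORD attains the rate $N^{-1/2}+M^{-1}$. Its $M$-term does not depend on the value class or on the coverage of the dynamics, and the transitions need to cover only the context-averaged occupancy of the comparator. A lower bound matches this guarantee up to an absolute constant. We also give a problem that CORD solves with a constant number of samples and on which the earlier algorithm fails at every sample size.

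## 1 Introduction

A robot told to "put the cup somewhere in the kitchen" succeeds by reaching any one of many states. The instruction decides which states count, but it has no effect on how the arm moves. Fan, Li, Swaminathan, Modi and Cheng [1] formalized such tasks as *Contextual Goal-Oriented* (CGO) problems. Their offline learner receives $N$ transitions without contexts or rewards, and $M$ pairs consisting of a context and one of its goals.

Their method, CODA, attaches every context in the second dataset to every transition in the first. Combined with the pessimistic algorithm PSPI [2], it returns a policy $\pi^\dagger$. For a value class $\mathcal F$, a reward class $\mathcal G$ and a policy class $\Pi$, their main theorem [1, Theorem 5.4] states that

$$
J(\pi)-J(\pi^\dagger)\lesssim \mathfrak C_{\rm dyn}(\pi)\left(\sqrt{\frac{\Lambda}{N}}+\sqrt{\frac{\Lambda}{M}}\right)+\mathfrak C_{\rm goal}(\pi)\sqrt{\frac{\log(|\mathcal G|/\delta)}{M}},\tag{1}
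$$

where $\Lambda=\log(|\mathcal F||\mathcal G||\Pi|/\delta)$ and $\mathfrak C_{\rm dyn},\mathfrak C_{\rm goal}$ are coverage coefficients. To our knowledge, this is the best existing guarantee for the problem.

Pairing transitions with independently sampled contexts has two costs. First, the labeled data must pay for the complexity of the value class. Second, most of the attached contexts may be irrelevant to the transition. If $k$ tasks use different parts of the state space, $\mathfrak C_{\rm dyn}$ can be of order $k$ even when the transitions come from exactly those tasks.

We remove both costs. The idea is to **relabel the data separately for each pair of candidate value functions, giving each transition the context in which that pair disagrees most**. The chosen context does not depend on the next state, so the regression targets remain unbiased. The number of relabelings depends only on the value class, so no union bound over contexts is needed. Under the assumptions of [1], we prove

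$$
J(\pi)-J(\hat\pi)\lesssim \sqrt{\frac{\mathfrak K(\pi)\log(|\mathcal F|/\delta)}{N}}+\mathfrak C_{\rm goal}(\pi)\,\frac{\log(|\mathcal G|/\delta)}{M}.\tag{2}
$$

The new coefficient $\mathfrak K(\pi)$ is at most $\mathfrak C_{\rm dyn}(\pi)$ times the effective horizon. It is also bounded by a density ratio on state-action pairs alone, which can be constant when $\mathfrak C_{\rm dyn}(\pi)$ is infinite.

We then show that (2) is minimax optimal, that the horizon factor just mentioned is necessary, and that CODA+PSPI cannot attain (2) under any analysis.

## 2 Related Work

**Offline RL.** We use the max-min form of pessimism of Xie et al. [2] and the debiased squared loss of Antos et al. [3]. Coverage coefficients with an average Bellman error in the numerator appear in [4], and second moments of density ratios in [5]. These works concern a single task, where there is no context to choose. Xi and Xie [6] recently proved that a quadratic horizon dependence is necessary under density-ratio coverage and completeness for the optimality operator. Their construction mixes states of low and high variance, and our Theorem 6.2 uses a simpler form of that contrast.

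**Offline RL with unlabeled data.** UDS [7], PDS [8] and MAHALO [9] combine labeled and reward-free transitions. The observation that positive examples suffice for CGO, and the backup target $\max\{g,f\}$ that makes this possible, are due to [1]. We keep that target.

**Goal-conditioned RL.** Hindsight relabeling [10] selects goals from later states of a trajectory. Value disagreement has been used to choose goals for online curricula [11]. The offline guarantee of Zhu and Zhang [12] assumes a bounded density ratio jointly over states, actions and goals.

**Pairwise tests and model-based RL.** Building one test for each pair of hypotheses is the idea of the Scheffé tournament [13], which Sun et al. [14] used to compare transition models. Given a realizable class of transition models, as in [15], the estimation error involves no context, so context-averaged coverage is natural there. We obtain it from value functions alone.

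## 3 Preliminaries

**CGO setup.** There are states $\mathcal S$, actions $\mathcal A$, contexts $\mathcal C$, a kernel $P(s'|s,a)$ and a discount $\gamma\in(0,1)$. Each context $c$ has a goal set $G_c\subseteq\mathcal S$. Write $x=(s,c)\in\mathcal X$ and $R(x)=\mathbb 1(s\in G_c)$.

An episode starts at $x_0\sim d_0$, keeps its context, and ends at time $T=\inf\{t\ge0:R(x_t)=1\}$. For a policy $\pi:\mathcal X\to\Delta(\mathcal A)$, let
$$
V^\pi(x)=\mathbb E_\pi[\gamma^T\mid x_0=x],\qquad J(\pi)=\mathbb E_{d_0}V^\pi,
$$
with $\gamma^\infty=0$. As in the algorithm analyzed in [1], $d_0$ is known. All spaces are standard Borel and all given functions are Borel.

**Backups and occupancies.** Write $f(x,\pi)=\mathbb E_{a\sim\pi(x)}f(x,a)$. For $v:\mathcal X\to[0,1]$, define
$$
\mathcal Tv(s,c,a)=\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}v(s',c),
$$
and set $\mathcal T^\pi f=\mathcal T[f(\cdot,\pi)]$. The action-value function is $Q^\pi=\max\{R,\mathcal TV^\pi\}$. The occupancies before and at the goal are
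$$
\rho^\pi_{\notin G}(\cdot)=\mathbb E_\pi\sum_{t<T}\gamma^t\,\mathbb 1\big((x_t,a_t)\in\cdot\big),\qquad \rho^\pi_{\in G}(\cdot)=\mathbb E_\pi\big[\gamma^T\mathbb 1(x_T\in\cdot)\big].
$$
Their total masses are $H_\pi\le H:=1/(1-\gamma)$ and $J(\pi)$. Let $\bar\rho^\pi$ be the marginal of $\rho^\pi_{\notin G}$ on $\mathcal S\times\mathcal A$.

**Offline data.** The dataset $D_{\rm dyn}$ consists of $N$ i.i.d. triples with $(s_i,a_i)\sim\mu_{\rm dyn}$ and $s_i'\sim P(\cdot|s_i,a_i)$. The dataset $D_{\rm goal}$ consists of $M$ i.i.d. draws from a distribution $\mu_{\rm goal}$ on $\{x:R(x)=1\}$. Let $\mu_\otimes$ be the product of $\mu_{\rm dyn}$ and the context marginal of $\mu_{\rm goal}$.

**Function classes.** The learner has a policy class $\Pi$, a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$, and a class $\mathcal G$ of functions $\mathcal X\to[0,1]$. They determine the targets
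$$
v_{f,g,\pi}(x)=\max\{g(x),f(x,\pi)\},\qquad \mathcal V=\{v_{f,g,\pi}:f\in\mathcal F,\ g\in\mathcal G,\ \pi\in\Pi\}.
$$
We take $\mathcal F$ to be closed under uniform limits. Passing to the closure preserves every assumption, covering number and coefficient below.

Let $\tilde{\mathcal F}$ and $\tilde{\mathcal V}$ be smallest $(1/N)$-nets of $\mathcal F$ and $\mathcal V$ in supremum norm, made of $[0,1]$-valued functions. Call their sizes $n_{\mathcal F}$ and $n_{\mathcal V}$. Let $n_{\mathcal G}$ be the number of $\{0,1\}$-valued members of $\mathcal G$, which is at most the covering number of $\mathcal G$ at any radius below $1/2$. We assume these numbers are finite and set
$$
L=\log\big(4\,n_{\mathcal F}^3\,n_{\mathcal V}/\delta\big).
$$

## 4 Context Relabeling by Disagreement (CORD)

We first construct the relabelings and then describe the algorithm that uses them.

### 4.1 Disagreement Relabelings

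For each pair $f_1,f_2\in\tilde{\mathcal F}$, fix a map $\sigma=\sigma_{f_1,f_2}:\mathcal S\times\mathcal A\to\mathcal C$ such that, for all $(s,a)$,
$$
(f_1-f_2)^2\big(s,\sigma(s,a),a\big)\ \ge\ \sup_{c\in\mathcal C}\,(f_1-f_2)^2(s,c,a)-\frac1N.\tag{3}
$$
For finite $\mathcal C$, take a maximizer. In general, the supremum is universally measurable and a universally measurable $\sigma$ exists [16, Propositions 7.47 and 7.50]. The set $\Sigma$ of these maps is independent of the data, and $|\Sigma|\le n_{\mathcal F}^2$.

For $\sigma\in\Sigma$, put $c_i=\sigma(s_i,a_i)$ and define
$$
\ell_\sigma(f,v)=\frac1N\sum_{i=1}^N\big(f(s_i,c_i,a_i)-\gamma v(s_i',c_i)\big)^2 .
$$
We measure the Bellman error of $f$ against a target $v$ by
$$
\mathcal E(f,v)=\max_{\sigma\in\Sigma}\ \sup_{h\in\mathcal F}\ \big[\ell_\sigma(f,v)-\ell_\sigma(h,v)\big].
$$

### 4.2 Method

**Algorithm 1 (CORD).** *Input:* the two datasets, the three classes, and $\beta=16L/N$.

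1. Let $\hat{\mathcal G}$ be the set of $\{0,1\}$-valued $g\in\mathcal G$ that equal $1$ on all of $D_{\rm goal}$.
2. For each $\pi\in\Pi$, compute
$$
\hat J(\pi)=\inf\big\{\mathbb E_{d_0}v_{f,g,\pi}\ :\ f\in\mathcal F,\ g\in\hat{\mathcal G},\ \mathcal E(f,v_{f,g,\pi})\le\beta\big\}.
$$
3. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.

The algorithm does not need to know any coverage coefficient. If step 3 is solved only to accuracy $\zeta$, the regret bound increases by $\zeta$.

**Interpretation.** The residual $\mathcal Tv-f$ is unknown, but completeness makes it a difference of two members of $\mathcal F$. One of the maps in $\Sigma$ therefore finds its worst context at every state-action pair. So $\mathcal E$ controls the norm
$$
\|e\|_\star^2=\mathbb E_{(s,a)\sim\mu_{\rm dyn}}\Big[\sup_{c\in\mathcal C}e(s,c,a)^2\Big].
$$
CODA controls the average over contexts. Testing every context separately would put the supremum outside the expectation. Having it inside lets us change measure on $(s,a)$ alone.

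## 5 CGO Is Learnable with Marginal Coverage and $O(1/\varepsilon)$ Goal Examples

We state the conditions of [1] and a weaker one. The upper bound uses the weaker condition, and all our lower bounds satisfy the stronger.

**Assumption 5.1 (Realizability and completeness, as in [1]).** We have $R\in\mathcal G$. For all $f\in\mathcal F$, $g\in\mathcal G$ and $\pi\in\Pi$, the class $\mathcal F$ contains $Q^\pi$, $\mathcal T^\pi f$ and $v_{f,g,\pi}$, the last viewed as constant in the action.

**Assumption 5.2 (Target completeness).** We have $R\in\mathcal G$, and $\mathcal Tv\in\mathcal F$ for all $v\in\mathcal V$.

Under Assumption 5.1, each $v\in\mathcal V$ lies in $\mathcal F$ and $\mathcal Tv=\mathcal T^\pi v$ for every $\pi$. Hence Assumption 5.2 holds and $n_{\mathcal V}\le n_{\mathcal F}$.

**Definition 5.3 (Coverage).** Write $\|h\|_\nu^2=\int h^2d\nu$. The coefficients $\mathfrak C_{\rm dyn}(\pi)$ and $\mathfrak C_{\rm goal}(\pi)$ of [1] are the least nonnegative constants such that, for all $f,f'\in\mathcal F$ and $g\in\mathcal G$,
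$$
\|f-\mathcal T^\pi f'\|^2_{\rho^\pi_{\notin G}}\le\mathfrak C_{\rm dyn}(\pi)\,\|f-\mathcal T^\pi f'\|^2_{\mu_\otimes},\qquad
\|g-R\|^2_{\rho^\pi_{\in G}}\le\mathfrak C_{\rm goal}(\pi)\,\|g-R\|^2_{\mu_{\rm goal}}.
$$
A *residual* is a function $e=\mathcal Tv-f$ with $v\in\mathcal V$ and $f\in\mathcal F$. We let $\mathfrak K(\pi)$ be the least nonnegative constant such that every residual satisfies
$$
\int e\,d\rho^\pi_{\notin G}\le\sqrt{\mathfrak K(\pi)}\;\|e\|_\star .
$$
A coefficient is infinite if no finite constant works.

**Theorem 5.4 (Main result).** *Under Assumption 5.2, with probability at least $1-\delta$, the output of CORD satisfies, for all $\pi\in\Pi$ simultaneously,*
$$
J(\pi)-J(\hat\pi)\ \le\ 9\sqrt{\frac{\mathfrak K(\pi)\,L}{N}}+\mathfrak C_{\rm goal}(\pi)\,\frac{\log(2n_{\mathcal G}/\delta)}{M}.
$$
*Under Assumption 5.1, moreover, $L\le\log(4n_{\mathcal F}^4/\delta)$.*

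**Proposition 5.5 (Size of $\mathfrak K$).**

*(a) Under Assumption 5.1, $\mathfrak K(\pi)\le H_\pi\,\mathfrak C_{\rm dyn}(\pi)$.*

*(b) If $\omega=d\bar\rho^\pi/d\mu_{\rm dyn}$ exists, then $\mathfrak K(\pi)\le\mathbb E_{\mu_{\rm dyn}}[\omega^2]\le H_\pi\|\omega\|_\infty$. One may first delete from $\bar\rho^\pi$ any set of state-action pairs on which all residuals vanish in every context.*

The proofs are in Appendices A.1 and A.2.

**Interpretation.** Theorem 5.4 improves (1) in three ways.

*Labeled data.* To guarantee regret $\varepsilon$, bound (1) needs
$$
M\gtrsim\frac{\mathfrak C_{\rm dyn}^2\Lambda+\mathfrak C_{\rm goal}^2\log(|\mathcal G|/\delta)}{\varepsilon^2},\qquad\text{whereas CORD needs}\qquad M\gtrsim\frac{\mathfrak C_{\rm goal}\log(|\mathcal G|/\delta)}{\varepsilon}.
$$

*Coverage.* By part (b), it suffices that the transitions cover the comparator on average over contexts. Consider a demonstrator $\pi\in\Pi$ whose transitions were logged without their instructions, so that $\mu_{\rm dyn}=\bar\rho^\pi/H_\pi$ and $\mu_{\rm goal}=\rho^\pi_{\in G}/J(\pi)$. Then $\mathfrak K(\pi)\le H_\pi^2$ and $\mathfrak C_{\rm goal}(\pi)\le1$, however many contexts there are.

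*Dependence on $\mathfrak C_{\rm dyn}$.* By part (a), $\sqrt{\mathfrak K}\le\sqrt{H_\pi\mathfrak C_{\rm dyn}}$. This is at most $\mathfrak C_{\rm dyn}$ whenever $\mathfrak C_{\rm dyn}\ge H_\pi$. Every density-ratio bound on $\mathfrak C_{\rm dyn}$ lies in that range, because $\rho^\pi_{\notin G}$ has mass $H_\pi$.

**Remark 5.6.** When $\mathfrak C_{\rm dyn}<H_\pi$, bound (1) cannot in general hold with an absolute constant. The change of measure at the end of its proof applies a ratio of second moments to first moments, and Cauchy–Schwarz gives $\sqrt{H_\pi\mathfrak C_{\rm dyn}}$ at that step. Theorem 6.2 shows that every learner must pay this factor in the worst case.

**Remark 5.7.** The $1/M$ rate for learning a binary $g$ is the classical Occam bound [17]. By itself it would not improve the rate in (1), since the term $\mathfrak C_{\rm dyn}\sqrt{\Lambda/M}$ would remain. Relabeling removes that term. The absence of $\log|\Pi|$ from (2) is simply a consequence of the inclusion $\mathcal V\subseteq\mathcal F$ in Assumption 5.1.

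## 6 Lower Bounds

A *learner* is any randomized rule that receives the data together with $\gamma,d_0,\mathcal F,\mathcal G,\Pi$. It returns a policy $\hat\pi:\mathcal X\to\Delta(\mathcal A)$, not necessarily in $\Pi$. Below, $\kappa>0$ is an absolute constant. The proofs are in Appendices A.3 and A.4.

### 6.1 Minimax Optimality

**Theorem 6.1.** *Let $\gamma\in[1/2,1)$, $K\ge2$, $C\ge1$ and $\delta\in(0,1/20]$. Let $N,M\ge1$ and $d_{\mathcal F}\ge d_{\mathcal G}\ge1$ be integers. For every learner there is a problem satisfying Assumption 5.1, with an optimal policy $\pi^*\in\Pi$ and*
$$
\log|\mathcal F|\le4d_{\mathcal F},\qquad\log|\mathcal G|\le d_{\mathcal G},\qquad\mathfrak K(\pi^*)\le K,\qquad\mathfrak C_{\rm goal}(\pi^*)\le C,
$$
*on which, with probability greater than $\delta$,*
$$
J(\pi^*)-J(\hat\pi)\ge\kappa\min\left\{1,\ \sqrt{\frac{K(d_{\mathcal F}+\log(1/\delta))}{N}}+\frac{C(d_{\mathcal G}+\log(1/\delta))}{M}\right\}.
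$$

Theorems 5.4 and 6.1 determine the minimax regret of this class up to an absolute constant. The next result shows that the conversion in Proposition 5.5(a) also gives the right rate, up to a factor $\sqrt{\log N}$.

**Theorem 6.2.** *Let $\gamma\in[1/2,1)$ and $C>0$, and let $d,M\ge1$ and $N\ge dH\max\{H,C\}$ be integers. For every learner there is a problem satisfying Assumption 5.1, with an optimal policy $\pi^*\in\Pi$ and*
$$
n_{\mathcal F}\le(N+1)^{2d+1},\qquad|\mathcal G|=1,\qquad|\Pi|=2^d,\qquad\mathfrak C_{\rm dyn}(\pi^*)\le C,
$$
*on which $J(\pi^*)-J(\hat\pi)\ge\kappa\sqrt{HCd/N}$ with probability at least $1/7$.*

### 6.2 Separation from CODA

CODA+PSPI uses the data only through two losses [1, Appendix A.3]. The first is the average of
$$
\big(f(s_i,c_j,a_i)-\gamma v(s_i',c_j)\big)^2,\qquad f\in\mathcal F,\ v\in\mathcal V,
$$
over all transitions $i$ and all contexts $c_j$ in $D_{\rm goal}$. The second is the average of $(g-1)^2$ over $D_{\rm goal}$.

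**Theorem 6.3.** *There are two problems with common classes, satisfying Assumption 5.1 with $|\mathcal F|=8$, $|\mathcal G|=1$, $|\Pi|=2$ and $\mathfrak K(\pi^*)\le2$, such that:*

1. *For all $N,M$, any rule that selects from $\Pi$ using the data only through the two CODA losses has regret $\gamma$ with probability at least $1/2$ on one of the problems. This includes CODA+PSPI with any threshold.*
2. *On both problems, CORD returns the optimal policy with probability at least $1-\delta$ once $N>162\gamma^{-2}\log(2^{14}/\delta)$.*

*These problems have $\mathcal C=[0,1]$. With $k$ contexts instead, the same holds whenever $NM\le k/2$, with $1/4$ in place of $1/2$.*

### 6.3 Discussion and Limitation

Our results are statistical. Like the version of PSPI analyzed in [1], CORD solves a nested optimization problem. It also maximizes over contexts, and we make no claim about running time or empirical performance. The $1/M$ rate uses the noiseless goal labels of the CGO model. Theorem 6.2 concerns the function-class coefficient $\mathfrak C_{\rm dyn}$, and we do not claim an optimal horizon dependence for the bound stated through $\|\omega\|_\infty$.

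## 7 Conclusion

Because the dynamics are shared, a learner may evaluate a transition in whichever context is most informative. Choosing that context by pairwise disagreement controls the Bellman error in all contexts at once. Goal examples are then needed only to identify the goals, and transitions need to cover only the context-averaged behavior of the comparator. The resulting rate is minimax optimal.

## References

[1] Y. Fan, J. Li, A. Swaminathan, A. Modi, C.-A. Cheng. How to solve contextual goal-oriented problems with offline datasets? NeurIPS 2024.

[2] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS 2021.

[3] A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.

[4] Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. ICLR 2023.

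[5] T. Xie, N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. UAI 2020.

[6] S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[7] T. Yu, A. Kumar, Y. Chebotar, K. Hausman, C. Finn, S. Levine. How to leverage unlabeled data in offline reinforcement learning. ICML 2022.

[8] H. Hu, Y. Yang, Q. Zhao, C. Zhang. The provable benefits of unsupervised data sharing for offline reinforcement learning. ICLR 2023.

[9] A. Li, B. Boots, C.-A. Cheng. MAHALO: Unifying offline reinforcement learning and imitation learning from observations. ICML 2023.

[10] M. Andrychowicz et al. Hindsight experience replay. NeurIPS 2017.

[11] Y. Zhang, P. Abbeel, L. Pinto. Automatic curriculum learning through value disagreement. NeurIPS 2020.

[12] H. Zhu, A. Zhang. Provably efficient offline goal-conditioned reinforcement learning with general function approximation and single-policy concentrability. NeurIPS 2023.

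[13] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.

[14] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT 2019.

[15] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR 2022.

[16] D. Bertsekas, S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. Information Processing Letters, 1987.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[19] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS 2021.

[20] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

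## Appendix A: Theoretical Analysis

### A.1 High-Probability Events

Assumption 5.2 is in force in Appendices A.1 and A.2. Write $\|e\|_\sigma^2=\mathbb E_{\mu_{\rm dyn}}\,e(s,\sigma(s,a),a)^2$, and note that $L\ge1$.

**Lemma A.1.** *With probability at least $1-\delta/2$, for all $\sigma\in\Sigma$, $f\in\mathcal F$ and $v\in\mathcal V$,*
$$
\ell_\sigma(f,v)-\ell_\sigma(\mathcal Tv,v)\ \ge\ \tfrac12\|\mathcal Tv-f\|_\sigma^2-\beta.\tag{4}
$$

*Proof.* First fix $\sigma\in\Sigma$, $f\in\tilde{\mathcal F}$ and $v\in\tilde{\mathcal V}$. With $c_i=\sigma(s_i,a_i)$, set
$$
A_i=f(s_i,c_i,a_i),\qquad B_i=\mathcal Tv(s_i,c_i,a_i),\qquad Y_i=\gamma v(s_i',c_i).
$$
The context $c_i$ is a function of $(s_i,a_i)$, and $P$ does not depend on the context. Therefore $\mathbb E[Y_i\mid s_i,a_i]=B_i$.

The variables
$$
Z_i=(A_i-Y_i)^2-(B_i-Y_i)^2=(A_i-B_i)(A_i+B_i-2Y_i)
$$
are i.i.d. with mean $\nu=\|\mathcal Tv-f\|_\sigma^2$. They satisfy $|Z_i|\le1$ and $\mathbb EZ_i^2\le4\nu$. By Bernstein's inequality, with probability at least $1-e^{-L}$,
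$$
\frac1N\sum_iZ_i\ \ge\ \nu-\sqrt{\frac{8\nu L}{N}}-\frac{4L}{3N}\ \ge\ \frac\nu2-\frac{6L}{N}.
$$
A union bound over at most $n_{\mathcal F}^3n_{\mathcal V}$ triples gives failure probability at most $\delta/2$.

For general $f\in\mathcal F$ and $v\in\mathcal V$, keep $\sigma$ fixed and replace $f$ and $v$ by their nearest net points. Each of $A_i-Y_i$, $B_i-Y_i$ and $A_i-B_i$ lies in $[-1,1]$ and moves by at most $2/N$, so its square moves by at most $4/N$. Thus the left side of (4) moves by at most $8/N$, and $\nu/2$ by at most $2/N$. Finally, $6L/N+10/N\le\beta$. ∎

The next lemma is where the choice of relabelings is used.

**Lemma A.2.** *On the event of Lemma A.1, the following hold for all $v\in\mathcal V$ and $f\in\mathcal F$.*

*(i) $\mathcal E(\mathcal Tv,v)\le\beta$.*

*(ii) If $\mathcal E(f,v)\le\beta$, then $\|\mathcal Tv-f\|_\star\le9\sqrt{L/N}$.*

*Proof.* (i) By (4), $\ell_\sigma(\mathcal Tv,v)-\ell_\sigma(h,v)\le\beta$ for all $\sigma\in\Sigma$ and $h\in\mathcal F$.

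(ii) Put $e=\mathcal Tv-f$. Since $\mathcal Tv\in\mathcal F$, the left side of (4) is at most $\mathcal E(f,v)\le\beta$. Hence $\|e\|_\sigma^2\le4\beta$ for every $\sigma\in\Sigma$.

Choose $f_1,f_2\in\tilde{\mathcal F}$ within $1/N$ of $\mathcal Tv$ and $f$ respectively, and let $\sigma=\sigma_{f_1,f_2}$. Then $|e^2-(f_1-f_2)^2|\le4/N$ everywhere. By (3), for every $(s,a)$,
$$
\sup_ce(s,c,a)^2\ \le\ (f_1-f_2)^2\big(s,\sigma(s,a),a\big)+\frac5N\ \le\ e\big(s,\sigma(s,a),a\big)^2+\frac9N.
$$
Integrating against $\mu_{\rm dyn}$ gives $\|e\|_\star^2\le64L/N+9/N\le81L/N$. ∎

**Lemma A.3.** *With probability at least $1-\delta/2$, every $g\in\hat{\mathcal G}$ satisfies*
$$
\|g-R\|^2_{\mu_{\rm goal}}\le\epsilon_{\rm goal}:=\frac{\log(2n_{\mathcal G}/\delta)}{M}.
$$

*Proof.* For binary $g$, we have $\|g-R\|^2_{\mu_{\rm goal}}=\mu_{\rm goal}(g=0)$. If this exceeds $\epsilon_{\rm goal}$, then $g\in\hat{\mathcal G}$ with probability at most $e^{-M\epsilon_{\rm goal}}=\delta/(2n_{\mathcal G})$. A union bound finishes the proof. ∎

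### A.2 Analysis of CORD

The next two lemmas follow the pessimism argument of [1, 2].

**Lemma A.4 (Pessimism).** *On the event of Lemma A.1, $\hat J(\pi)\le J(\pi)$ for every $\pi\in\Pi$.*

*Proof.* Let $q=\mathcal TV^\pi$. At a goal, $V^\pi=R=1$. Elsewhere, $R=0$ and $V^\pi(x)=q(x,\pi)$. Hence $v_{q,R,\pi}=V^\pi$, and $q$ is a fixed point of the map $f\mapsto\mathcal Tv_{f,R,\pi}$.

This map is a $\gamma$-contraction in supremum norm and sends the closed set $\mathcal F$ into itself. Therefore $q\in\mathcal F$ and $V^\pi\in\mathcal V$. We have $R\in\hat{\mathcal G}$, and Lemma A.2(i) gives $\mathcal E(q,V^\pi)\le\beta$. So $(q,R)$ is feasible in step 2, with objective value $J(\pi)$. ∎

**Lemma A.5 (Underestimation).** *For any $f\in\mathcal F$, $g\in\mathcal G$ and $\pi\in\Pi$, let $v=v_{f,g,\pi}$ and $e=\mathcal Tv-f$. Then*
$$
J(\pi)-\mathbb E_{d_0}v\ \le\ \int e\,d\rho^\pi_{\notin G}+\int(1-g)\,d\rho^\pi_{\in G}.
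$$

*Proof.* At every $x$, we have $v(x)\ge f(x,\pi)=\mathcal Tv(x,\pi)-e(x,\pi)$. The event $\{t<T\}$ is determined by $x_0,\dots,x_t$, so
$$
\mathbb E_\pi\Big[\mathbb 1(t<T)\big(\gamma^tv(x_t)-\gamma^{t+1}v(x_{t+1})\big)\Big]\ \ge\ -\mathbb E_\pi\big[\mathbb 1(t<T)\,\gamma^te(x_t,a_t)\big].
$$
Sum over $t\ge0$. The series converge absolutely and the left side telescopes, which gives
$$
\mathbb E_{d_0}v-\int v\,d\rho^\pi_{\in G}\ \ge\ -\int e\,d\rho^\pi_{\notin G}.
$$
Now use $v\ge g$ and $J(\pi)=\int1\,d\rho^\pi_{\in G}$. ∎

**Proof of Theorem 5.4.** Work on the events of Lemmas A.1 and A.3. Fix $\pi\in\Pi$ with finite coefficients and a pair $(f,g)$ feasible for $\pi$. Let $v$ and $e$ be as in Lemma A.5. By Lemma A.2(ii),
$$
\int e\,d\rho^\pi_{\notin G}\le9\sqrt{\mathfrak K(\pi)L/N}.
$$
Since $g$ is binary, $1-g=(g-R)^2$ on the goal set. Lemma A.3 then gives
$$
\int(1-g)\,d\rho^\pi_{\in G}=\|g-R\|^2_{\rho^\pi_{\in G}}\le\mathfrak C_{\rm goal}(\pi)\,\epsilon_{\rm goal}.
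$$
Apply Lemma A.5 and take the supremum over feasible pairs:
$$
J(\pi)-\hat J(\pi)\le9\sqrt{\mathfrak K(\pi)L/N}+\mathfrak C_{\rm goal}(\pi)\,\epsilon_{\rm goal}.
$$
The theorem follows because $\hat J(\pi)\le\hat J(\hat\pi)\le J(\hat\pi)$, by step 3 and Lemma A.4. ∎

**Proof of Proposition 5.5.** (a) Under Assumption 5.1, a residual has the form $\mathcal T^\pi v-f$ with $v,f\in\mathcal F$. By Cauchy–Schwarz,
$$
\Big(\int e\,d\rho^\pi_{\notin G}\Big)^2\le H_\pi\|e\|^2_{\rho^\pi_{\notin G}}\le H_\pi\mathfrak C_{\rm dyn}(\pi)\|e\|^2_{\mu_\otimes}\le H_\pi\mathfrak C_{\rm dyn}(\pi)\|e\|_\star^2.
$$

(b) Let $\bar e(s,a)=\sup_c|e(s,c,a)|$. Then
$$
\int e\,d\rho^\pi_{\notin G}\le\int\bar e\,d\bar\rho^\pi=\mathbb E_{\mu_{\rm dyn}}[\omega\bar e]\le\sqrt{\mathbb E_{\mu_{\rm dyn}}[\omega^2]}\;\|e\|_\star .
$$
Pairs where $\bar e=0$ do not contribute to the integral, so they may be deleted. The last inequality in (b) follows from $\mathbb E_{\mu_{\rm dyn}}[\omega]\le H_\pi$. ∎

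### A.3 Proofs of the Minimax Lower Bounds

We use Assouad's method and three standard inequalities [18, Chapter 2]:
$$
\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}},\qquad\mathrm{KL}\le\chi^2.
$$
Two vectors in $\{0,1\}^m$ are *neighbors* if they differ in one coordinate.

**Lemma A.6.** *Let $(\mathbb P_\theta)_{\theta\in\{0,1\}^m}$ satisfy $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\ge\tau$ for all neighbors. Let $\hat\theta\in[0,1]^m$ be any estimator, and put $\xi=\|\hat\theta-\theta\|_1/m$.*

*(i) If $\tau\ge1/2$, then $\mathbb P_\theta(\xi\ge1/8)\ge1/7$ for some $\theta$.*

*(ii) If $m=1$, then $\mathbb P_\theta(\xi\ge1/2)\ge\tau/2$ for some $\theta$.*

*Proof.* For neighbors differing in coordinate $i$, the two errors in that coordinate sum to one. Hence $\mathbb E_\theta|\hat\theta_i-\theta_i|+\mathbb E_{\theta'}|\hat\theta_i-\theta_i'|\ge\tau$. Averaging over $i$ and $\theta$ gives a $\theta$ with $\mathbb E_\theta\xi\ge\tau/2$. Part (i) follows from $\mathbb E_\theta\xi\le\frac18+\frac78\mathbb P_\theta(\xi\ge\frac18)$.

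For (ii), the events $\{\hat\theta\ge1/2\}$ and $\{\hat\theta\le1/2\}$ cover the sample space. Their probabilities under $\mathbb P_0$ and $\mathbb P_1$ respectively therefore sum to at least $\tau$. ∎

**Conventions.** All constructions here and in Appendix A.4 share the following features.

- The actions are $0$ and $1$, and the two datasets are independent.
- There is a non-goal sink $z$. Every unspecified transition leads to $z$.
- Every $f\in\mathcal F$ and $g\in\mathcal G$ vanishes at $z$. So does every residual, and $z$ does not affect the coverage coefficients.
- The classes and $d_0$ do not depend on the hidden parameter $\theta$.
- The class $\mathcal F$ is closed under $f\mapsto\max\{R,f\}$. Once its closure under targets and backups is checked, the contraction argument in Lemma A.4 gives $Q^\pi=\max\{R,\mathcal TV^\pi\}\in\mathcal F$, and hence Assumption 5.1.

**Proof of Theorem 6.1.** We build two families indexed by $\theta\in\{0,1\}^m$, each with a parameter $t>0$. They adapt standard offline bandit [19] and realizable classification [20] constructions so that Assumption 5.1 holds.

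*Family I: unknown dynamics.* There is one context. The states are $u_1,\dots,u_m$, a goal $w$, and $z$. Put $\Delta=\frac18\min\{1,\sqrt{Kt/N}\}$. At $u_i$, action $\theta_i$ leads to $w$ with probability $\frac12+\Delta$, and the other action does so with probability $\frac12-\Delta$.

Let $d_0$ be uniform on the $u_i$, and let $\mu_{\rm goal}$ be the point mass at $w$. Let $\mu_{\rm dyn}$ put mass $1/(mK)$ on each $(u_i,a)$ and the rest on $(z,0)$.

Take $\mathcal G=\{R\}$, and let $\Pi$ be the deterministic policies. Let $\mathcal F$ consist of all $f$ such that $f(z,\cdot)=0$, $f(w,\cdot)$ is a constant in $\{0,1\}$, and each $f(u_i,a)$ lies in $\{0,\gamma(\frac12-\Delta),\gamma(\frac12+\Delta)\}$. Then $|\mathcal F|=2\cdot9^m\le e^{4m}$.

A target selects one of the two values at each $u_i$ and equals $1$ at $w$. A backup equals $\gamma P(w|u_i,a)f(w,\cdot)$ at $(u_i,a)$ and vanishes elsewhere. Both lie in $\mathcal F$.

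For the optimal policy, $\mathfrak C_{\rm goal}=0$. Proposition 5.5(b), with $z$ deleted, gives $\mathfrak K\le m\cdot K^2/(mK)=K$. With $\hat\theta_i=\hat\pi(1|u_i)$, the regret is $2\gamma\Delta\xi$.

The KL divergence between Bernoulli laws with means $\frac12\pm\Delta$ is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. So neighbors satisfy
$$
\mathrm{KL}\le N\cdot\frac{2}{mK}\cdot16\Delta^2\le\frac{t}{2m}.\tag{5}
$$

*Family II: unknown goals.* The contexts are $1,\dots,m$ and the states are $u,w_0,w_1,y,z$. Action $a$ moves $u$ to $w_a$. The goal sets are $G_c=\{w_{\theta_c},y\}$, so $y$ is an unreachable goal. Put $p=\frac14\min\{1/C,t/M\}$.

The context is uniform under both $d_0$ and $\mu_{\rm goal}$. Under $d_0$, the state is $u$ with probability $Cp$ and $z$ otherwise. Under $\mu_{\rm goal}$, it is $w_{\theta_c}$ with probability $p$ and $y$ otherwise. Let $\mu_{\rm dyn}$ be uniform on $(u,0)$ and $(u,1)$.

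Let $\mathcal G$ consist of the $2^m$ possible rewards, and let $\Pi$ be the deterministic policies. Let $\mathcal F$ consist of all $f$ that, in each context, vanish at $z$, take values in $\{0,\gamma\}$ at $u$, and take action-independent values in $\{0,1\}$ at $w_0,w_1,y$. Targets and backups have the same form. Here $|\mathcal F|=32^m\le e^{4m}$.

The optimal policy has $\mathfrak K\le2$ by Proposition 5.5(b), with $z$ deleted. It has $\mathfrak C_{\rm goal}\le C$ because $\rho^{\pi^*}_{\in G}\le C\mu_{\rm goal}$. With $\hat\theta_c=\hat\pi(1|u,c)$, the regret is $\gamma Cp\,\xi$.

The law of $D_{\rm dyn}$ does not depend on $\theta$. For neighbors, each goal example can be coupled to agree with probability $1-p/m$. Therefore
$$
1-\mathrm{TV}\ge(1-p/m)^M.\tag{6}
$$

*Choice of parameters.* First take $m=t=d_{\mathcal F}$ in Family I, or $m=t=d_{\mathcal G}$ in Family II. By (5) and (6), $\tau=1/2$ is valid in both cases. Lemma A.6(i) gives a $\theta$ for which $\xi\ge1/8$ with probability at least $1/7>\delta$.

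Next take $m=1$ and $t=\log(1/\delta)$ in either family. By (5), and by (6) with $1-p\ge e^{-2p}$, the value $\tau=\sqrt\delta/2$ is valid. Lemma A.6(ii) gives a $\theta$ for which $\xi\ge1/2$ with probability at least $\sqrt\delta/4>\delta$.

Thus, for each
$$
B\in\left\{\sqrt{\frac{Kd_{\mathcal F}}{N}},\ \sqrt{\frac{K\log(1/\delta)}{N}},\ \frac{Cd_{\mathcal G}}{M},\ \frac{C\log(1/\delta)}{M}\right\},
$$
some admissible problem forces regret at least $\min\{1,B\}/64$ with probability greater than $\delta$. Choosing the largest $B$ proves the theorem for any $\kappa\le1/256$. ∎

**Proof of Theorem 6.2.** Set
$$
\lambda=1-\gamma,\qquad b=\min\Big\{1,\sqrt{\tfrac{C}{8H}}\Big\},\qquad\phi=\frac{8Hb^2}{C}\le1,\qquad\alpha=\frac13\sqrt{\frac{d}{\phi N}}.
$$
The condition on $N$ gives $\phi N\ge dH^2$, so $\alpha\le\lambda/3\le1/6$.

*The problems.* There is one context, a goal $w$, the sink $z$, and a block of states $\{o_i,y_i,u_i\}$ for each $i\le d$. For $\theta\in\{0,1\}^d$, let $r_{i,a}=\gamma-\alpha\,\mathbb 1(a\ne\theta_i)\ge1/3$. The transitions under action $a$ are as follows, with the remaining mass sent to $z$.

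| From | Probability of $w$ | Other successor | Its probability |
|---|---|---|---|
| $y_i$ | $\lambda$ | $y_i$ | $r_{i,a}$ |
| $o_i$ | $b\lambda$ | $o_i$ | $r_{i,a}$ |
| $u_i$ | $\lambda/2$ | $y_i$ | $r_{i,a}/2$ |

Let $d_0$ be uniform on the $o_i$, and let $\mu_{\rm goal}$ be the point mass at $w$. Let $\mu_{\rm dyn}$ put mass $\phi/(2d)$ on each $(u_i,a)$ and the rest on $(z,0)$.

*The classes.* Take $\mathcal G=\{R\}$. Let $\Pi$ be the $2^d$ deterministic policies that are constant on each block and play $0$ at $w$ and $z$. Let $\mathcal F$ consist of all $[0,1]$-valued $f$ with $f(z,\cdot)=0$, $f(w,\cdot)$ constant, and
$$
f(o_i,a)=b\,f(y_i,a),\qquad f(u_i,a)=\tfrac12f(y_i,a).\tag{7}
$$
This class has $2d+1$ free values in $[0,1]$, which gives the bound on $n_{\mathcal F}$.

For $\pi\in\Pi$, the function $v=f(\cdot,\pi)$ satisfies (7), and so does $\max\{R,v\}$. Its backup at $(y_i,a)$ is $\gamma(\lambda v(w)+r_{i,a}v(y_i))$. By the table and (7), its backups at $(o_i,a)$ and $(u_i,a)$ are $b$ and $\frac12$ times this value. Hence Assumption 5.1 holds.

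*Coverage.* The optimal policy plays $\theta_i$ in block $i$. Away from $z$, its occupancy puts mass $1/(d(1-\gamma^2))\le H/d$ on each $(o_i,\theta_i)$. Any difference $e$ of two members of $\mathcal F$ satisfies $e(o_i,a)=2b\,e(u_i,a)$. Therefore
$$
\|e\|^2_{\rho^{\pi^*}_{\notin G}}\le\frac{4Hb^2}{d}\sum_ie(u_i,\theta_i)^2\le\frac{8Hb^2}{\phi}\,\|e\|^2_{\mu_\otimes}=C\,\|e\|^2_{\mu_\otimes}.
$$

*Information.* Flipping $\theta_i$ moves mass $\alpha/2$ between two successors of $(u_i,a)$, whose probabilities are at least $1/6$ and $1/2$. The $\chi^2$ divergence of one such transition is at most $(\alpha/2)^2(6+2)=2\alpha^2$. So neighbors satisfy $\mathrm{KL}\le N(\phi/d)\cdot2\alpha^2=2/9$. Lemma A.6(i) applies with $\hat\theta_i=\hat\pi(1|o_i)$.

*Regret.* Put $\xi_i=|\hat\theta_i-\theta_i|$. The Bellman equation at $o_i$ gives
$$
V^{\hat\pi}(o_i)=\frac{\gamma b\lambda}{1-\gamma^2+\gamma\alpha\xi_i}.
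$$
Since $1-\gamma^2\le2\lambda$, $\alpha\le\lambda$ and $\gamma\ge1/2$,
$$
V^{\pi^*}(o_i)-V^{\hat\pi}(o_i)=\frac{\gamma^2b\lambda\alpha\,\xi_i}{(1-\gamma^2)(1-\gamma^2+\gamma\alpha\xi_i)}\ge\frac{bH\alpha\,\xi_i}{24}.
$$
Average over $i$, and use $\xi\ge1/8$ and $bH\alpha=\frac13\sqrt{HCd/(8N)}$. ∎

### A.4 Proof of Theorem 6.3

*The problems.* Let $\mathcal C$ be $[0,1]$ or $\{1,\dots,k\}$, with the uniform distribution. The states are $z$ and $u_c,w_c$ for $c\in\mathcal C$, and $G_c=\{w_c\}$. In problem $\theta\in\{0,1\}$, action $\theta$ moves $u_c$ to $w_c$, and the other action moves it to $z$.

With $c$ and $a$ independent and uniform, let $d_0$, $\mu_{\rm goal}$ and $\mu_{\rm dyn}$ be the laws of $(u_c,c)$, $(w_c,c)$ and $(u_c,a)$ respectively.

Take $\mathcal G=\{R\}$, and let $\Pi$ be the two constant policies. Let $\mathcal F=\{f_b:b\in\{0,1\}^3\}$, where
$$
f_b(u_c,c,a)=\gamma b_a,\qquad f_b(w_c,c,a)=b_2,
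$$
and $f_b$ vanishes at every other state-context pair.

The target of $f_b$ under the constant policy $a$ is $f_{(b_a,b_a,1)}$. Its backup is $f_{b'}$, where $b'_\theta=b_2$ and the other two bits are zero. So Assumption 5.1 holds.

The two policies have returns $\gamma$ and $0$. For the optimal one, $\mathfrak C_{\rm goal}=0$ and Proposition 5.5(b) gives $\mathfrak K\le2$. In contrast, $\mathfrak C_{\rm dyn}=2k$ with $k$ contexts, and it is infinite for $\mathcal C=[0,1]$.

*Part 1.* Let $E$ be the event that no sampled state $u_c$ has its index $c$ among the contexts of $D_{\rm goal}$. This event has probability $1$ for $\mathcal C=[0,1]$, and probability at least $1-NM/k$ with $k$ contexts.

On $E$, every function value appearing in the first CODA loss is zero. The second loss is always zero, since $g=R$. Conditionally on $E$, the rule therefore has the same output distribution in both problems. In one of them it selects the wrong policy with conditional probability at least $1/2$.

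*Part 2.* Here $L\le\log(4\cdot8^4/\delta)=\log(2^{14}/\delta)$. By Theorem 5.4, with probability at least $1-\delta$ the regret of CORD is at most $9\sqrt{2L/N}<\gamma$. The regret is either $0$ or $\gamma$, so it is $0$. ∎
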